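\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,boxed]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}

\title{Maximizing Non-monotone Submodular Set Functions over a Solvable Polytope: The Optimal Number of Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We determine how many linear programs over a packing polytope $P\subseteq[0,1]^n$ must be solved in order to approximately maximize the multilinear extension of a non-negative submodular function over $P$. The answer is $\Theta(\sqrt n)$. For every fixed $\epsilon>0$, we give a polynomial time algorithm that solves $O(\sqrt n)$ linear programs and achieves the factor $\chi-\epsilon$. Here $\chi\in[0.464,0.471]$ is the best factor attainable with polynomially many value queries. The earlier algorithm with this factor solves $\tilde O(n^{19})$ linear programs. Conversely, $\Omega(\sqrt n)$ are needed for any constant factor, even for an explicitly given monotone function.

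We also settle the parallel version of the question, up to logarithmic factors. If polynomially many linear programs can be solved at a time, then $\tilde O(n^{1/3})$ rounds suffice for the factor $\chi-\epsilon$, and $\tilde\Omega(n^{1/3})$ rounds are needed for any constant factor.

\section{Introduction}
Submodular functions model diminishing returns. The most general method for maximizing one under constraints is to relax the constraints to a polytope, maximize a continuous extension of the function over it, and round. The relaxation is solved by a reduction to linear optimization, and each linear program may be expensive: a weighted matching, a matroid intersection, or a large packing program. This paper determines the cost of that reduction.

\begin{definition}
Let $|X|=n$. A function $f\colon 2^X\to\mathbb R$ is submodular if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq X$. Its multilinear extension is $F(x)=\E f(R)$, where $R$ contains each $i$ independently with probability $x_i$.
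\end{definition}

\begin{definition}
A polytope $P\subseteq[0,1]^X$ is a packing polytope if $0\le x\le y\in P$ implies $x\in P$. A \emph{call} submits a vector $c$ and receives a maximizer of $c\cdot v$ over $v\in P$. A \emph{round} consists of polynomially many calls submitted together.
\end{definition}

We are given a non-negative submodular $f$ by a value oracle, and we access $P$ only through calls. The goal is a point $x\in P$ with $F(x)$ close to $\OPT=\max_PF>0$. We assume that $P$ contains the unit vectors. This holds for relaxations of discrete problems once the elements that are infeasible on their own are deleted.

\paragraph{Background}
For monotone $f$, the continuous greedy process achieves the optimal factor $1-1/e$ \cite{CCPV11,NW78}. Fadaei, Fazli and Safari \cite{FFS11} adapted it to non-monotone functions, with factor $0.13$ and time step $1/n^2$. They suggested that it should be more efficient than the fractional local search of Chekuri et al.~\cite{CVZ14}, which has a better factor. The factor later rose to $1/e$ \cite{FNS11} and to $0.401$ \cite{BF24}.

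That suggestion raises two questions. How many calls does the problem require, and does a better factor require more of them? Frank--Wolfe analyses such as \cite{BMBK17} bound the number of calls through a smoothness constant, which can be of order $n^2\OPT$ for a multilinear extension. We know of no earlier bound that is sublinear in $n$, for any constant factor. Bruggmann and Zenklusen \cite{BZ19} showed that polynomially many calls do not suffice to find a good \emph{integral} solution. Our bounds concern the relaxation.

\subsection{Our Results}
Table~\ref{tab} lists our results. For fixed $\epsilon$, the optimal factor costs the same number of calls, up to a constant, as any positive constant factor. The algorithms are randomized and run in polynomial time. In Theorems~\ref{thm:main} and~\ref{thm:par}, the algorithm for a given $\epsilon$ contains a finite list of constants obtained by compactness, and we claim no explicit dependence on $\epsilon$.

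\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|l|}
\hline
\textbf{Resource}&\textbf{Factor}&\textbf{Earlier}&\textbf{Our Result}&\textbf{Claim}\\
\hline\hline
Calls&$1-1/e-\epsilon$ (monotone)&$O(n^2)$ \cite{CCPV11}&$O(\sqrt n/\epsilon^4)$&Theorem \ref{thm:mono}\\
Calls&$\chi-\epsilon$&$\tilde O_\epsilon(n^{19})$ \cite{CGLSZ}&$O_\epsilon(\sqrt n)$&Theorem \ref{thm:main}\\
Calls&any constant&--&$\Omega(\sqrt n)$&Theorem \ref{thm:lb}\\
\hline
Rounds&$\chi-\epsilon$&--&$\tilde O_\epsilon(n^{1/3})$&Theorem \ref{thm:par}\\
Rounds&any constant&--&$\tilde\Omega(n^{1/3})$&Theorem \ref{thm:parlb}\\
\hline
\end{tabular}
\caption{Calls and rounds for a general packing polytope.}\label{tab}
\end{table}

The main algorithm combines greedy steps with local search. First, $O(\sqrt n)$ greedy steps reduce the curvature of the objective to $O_\epsilon(\sqrt n)\OPT$. After that, local search converges in $O_\epsilon(\sqrt n)$ calls. This is not yet enough, because the search directions that yield $\chi$ need not be gradients of any function. We show that they can be taken to be gradients outside a \emph{pool} of elements that fits in a constant multiple of $P$. The pool elements are steered by one-dimensional rules that need no calls.

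\subsection{Preliminaries}
Inequalities and the operations $|\cdot|$, $(\cdot)^+$, $(\cdot)^-$ and $\wedge$ (minimum) act entrywise, with $x=x^+-x^-$. We write $x(S)=\sum_{i\in S}x_i$ and $CP=\{Cx:x\in P\}$. Until Section~\ref{sec:sample}, values and gradients of $F$ are treated as exact.

\paragraph{Smooth Submodular Functions}
A smooth function on a box is \emph{DR-submodular} (DR) if all its second partial derivatives are non-positive. Multilinear extensions are DR. The property is preserved by averaging and by affine substitutions with non-negative coefficients. The gradient of a DR function is non-increasing, so
\begin{equation}\label{eq:dr}
\nabla F(y)\cdot(y-x)\le F(y)-F(x)\le\nabla F(x)\cdot(y-x)\qquad(x\le y).
\end{equation}
If we raise by $\epsilon$ every coordinate with a negative derivative and use $F\ge0$, we get
\begin{equation}\label{eq:neg}
\|\nabla F(x)^-\|_1\le F(x)/\epsilon\qquad(x\le(1-\epsilon)\one).
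\end{equation}

\paragraph{Perturbations}
A random point $o'$ is an \emph{$\epsilon$-perturbation} of $o\in[0,1]^X$ if $o'_i=(1-\vartheta_i)o_i+\vartheta_ir_i$, where $\vartheta_i,r_i\in[0,1]$ are arbitrarily correlated and $\E\vartheta_i\le\epsilon$. The parameters of successive perturbations add up.

\begin{lemma}\label{lem:pert}
If $o'$ is an $\epsilon$-perturbation of $o$, then $\E F(o')\ge(1-2\epsilon)F(o)$.
\end{lemma}
\begin{proof}
Draw independent uniform $t_i\in[0,1]$, and let $O=\{i:t_i<o_i\}$ and $S=\{i:t_i<o_i'\}$. We have $(o_i-o_i')^+\le\vartheta_io_i$ and $(o_i'-o_i)^+\le\vartheta_i(1-o_i)$. So, given $O$, each element lies in $S\triangle O$ with probability at most $\epsilon$. Let $x$ be the vector of conditional marginals of $S$. Then $\E[f(S)\mid O]$ is at least the Lov\'asz extension $\int_0^1f(\{i:x_i>\theta\})\,d\theta$ \cite{L83}. For $\epsilon<\theta<1-\epsilon$, the set in this integral is $O$.
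\end{proof}

\paragraph{The Optimal Factor}
We recall the definition of Chen et al.~\cite{CGLSZ}. Let $q\in(0,1)^k$ be rational. For $\xi=(u,u')\in[0,1]^{2k}$, put
\[
w_b=q_bu_b+(1-q_b)u_b',\qquad \B_b=(1-q_b)\partial_{u_b}-q_b\partial_{u'_b}\qquad(1\le b\le k).
\]
Write $\Delta w=(w,w)$ and $e=(\one,\mathbf 0)$. A function $J(\xi)$ is \emph{balanced} if $\B_bJ(\Delta w)=0$ for all $b$ and $w$. A \emph{balanced test} is a balanced polynomial with rational coefficients that is positive and has only negative Hessian entries on the cube. Then
\[
\chi=\inf_{k,q,J}\ \frac{\max_{0\le w\le q}J(\Delta w)}{J(e)},
\]
where $J$ ranges over balanced tests. No algorithm with polynomially many value queries achieves a constant factor above $\chi$, even for explicit partition matroids \cite[Section 3]{CGLSZ}. Our algorithms use only the definition of $\chi$, in the following form.

\begin{lemma}\label{lem:smooth}
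If $J$ is $C^\infty$, non-negative, DR and balanced, then $\chi J(e)\le\max_{w\le q}J(\Delta w)$.
\end{lemma}
\begin{proof}
Take rational polynomials $J_j\to J$ in $C^3$, and subtract $\sum_b(u_b-u_b')(\B_bJ_j)(\Delta w)$ from $J_j$. The result is balanced, because $\B_b$ annihilates $w$, while $\B_b(u_c-u_c')$ is $1$ for $b=c$ and $0$ otherwise. The subtracted term tends to $0$ in $C^2$. The function
\begin{equation}\label{eq:psi}
\psi(\xi)=1+(k+1)^2-\Big(1+\sum_bw_b\Big)^2\ge1
\end{equation}
is balanced and has negative first and second derivatives. For rational $t>0$, adding $t\psi$ therefore gives a balanced test when $j$ is large. Let $j\to\infty$ and then $t\to0$.
\end{proof}

\subsection{Recent Developments}
Aggarwal and Lu \cite{AL26} obtained the factor $4/9$ and a hardness bound below $0.4705$. Aggarwal and Du \cite{AD26} obtained $2\sqrt3-3>0.464$. Both bound the loss against the optimum by a linear term and then apply online gradient ascent. Chen et al.~\cite{CGLSZ} identified the threshold $\chi$, which lies between these bounds. They achieve $\chi-\epsilon$ with $O_\epsilon(n^{19}\log^6n)$ calls, for the wider class of all non-negative $C^1$ DR functions.

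From \cite{CGLSZ} we take the derivation of a search direction from the balance equations by duality, and the separate treatment of large and small coordinates. Contracting the objective toward a feasible point appears in \cite{AD26}. Local search on an auxiliary potential follows Filmus and Ward \cite{FW14}, and the growing pool is in the spirit of Barbosa et al.~\cite{BENW16}. The sources of our parallel tools are given in Section~\ref{sec:par}.

\section{Sequential Calls}
In this section we prove that $\Theta(\sqrt n)$ calls are necessary and sufficient. Let $m=\lceil\sqrt n\,\rceil$, and assume that $1/\epsilon$ is an integer and is at least $16$.

\subsection{Continuous greedy process as a preconditioner}\label{sec:pre}

\begin{lemma}\label{lem:cover}
With $m$ calls we can find $p\in P$ such that every $v\in P$ satisfies $v\le mp+v'$ for some $0\le v'\le v$ with $\|v'\|_1\le2m$.
\end{lemma}
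\begin{proof}
For $t=1,\dots,m$, let $U_t=\{i:\sum_{s<t}v^s_i<1\}$ and let $v^t$ maximize $v(U_t)$ over $P$. Put $p=\frac1m\sum_tv^t$ and $U=\{i:mp_i<1\}$. Each element contributes at most $2$ to $\sum_tv^t(U_t)$, and $U\subseteq U_t$ for all $t$. Hence $v(U)\le2n/m\le 2m$ for every $v\in P$. Let $v'$ be the restriction of $v$ to $U$.
\end{proof}

We now run the greedy process for time $\epsilon$, but evaluate each gradient at a point shifted by $\epsilon p$.

\begin{lemma}\label{lem:width}
With $m$ more calls we can find $a\in\epsilon P$ such that $\lambda=\nabla F(a+\epsilon p)^+$ satisfies $\max_{v\in P}\lambda\cdot v\le3\OPT/\epsilon$.
\end{lemma}
\begin{proof}
Let $a^0=0$. For $0\le t<m$, let $\lambda^t=\nabla F(a^t+\epsilon p)^+$. Let $v^t$ maximize $\lambda^t\cdot v$ over $P$, with its coordinates outside the support of $\lambda^t$ set to zero. Put $a^{t+1}=a^t+\frac\epsilon mv^t$.

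Fix $t$. Write $v=v^t$ and $c=a^t+\epsilon p$, and take $v'$ from Lemma~\ref{lem:cover}. Then $a^{t+1}\le c+\frac\epsilon mv'\in P$. Let $S$ contain each $i$ independently with probability $4\epsilon v_i'/m$. By multilinearity, $F$ and $\nabla F$ at $c+\frac\epsilon mv'$ are the expectations of $F$ and $\nabla F$ at $c+\frac14\one_S$. These points are at most $\frac12\one$, and $\Pr[S\ne\emptyset]\le8\epsilon\le\frac12$. Applying \eqref{eq:neg} when $S\neq\emptyset$, we get
\[
v\cdot\nabla F(a^{t+1})\ge v\cdot\nabla F(c+\tfrac\epsilon mv')\ge\tfrac12\lambda^t\cdot v-2F(c+\tfrac\epsilon mv')\ge\tfrac12\lambda^t\cdot v-2\OPT .
\]
Summing over $t$ with \eqref{eq:dr} gives $\OPT\ge\epsilon(\frac12\min_t\lambda^t\cdot v^t-2\OPT)$. Take $a=a^t$ for the minimizing $t$.
\end{proof}

From now on we maximize
\[
G(x)=\E\,F\big(a+\rho p+(1-4\epsilon)x\big),\qquad\rho\text{ uniform in }[\epsilon,2\epsilon].
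\]
This function is multilinear, non-negative and DR. The argument of $F$ is at most $(1-\epsilon)\one$, and it lies in $P$ when $x$ does. So each $x\in P$ yields a feasible point of expected value $G(x)$. Scale $f$ so that $G(0)+\max_{v\in P}\lambda\cdot v=1$. Lemmas~\ref{lem:pert} and~\ref{lem:width} give
\begin{equation}\label{eq:scale}
\max_PG\ge(1-8\epsilon)\OPT,\qquad\OPT\ge\epsilon/4 .
\end{equation}

\begin{lemma}\label{lem:G}
We have $\nabla G\le\lambda$ on the cube. Moreover, if $C\ge1$, $x\in CP\cap[0,1]^X$ and $v,\bar v\in P$, then
\begin{itemize}
\item[(i)] $G(x)\le C$, $\ \|\nabla G(x)^-\|_1\le C/\epsilon$, and $\bar v\cdot|\nabla G(x)|\le2C/\epsilon$;
\item[(ii)] $\bar v^{T}|\nabla^2G(x)|\,v\le4Cm/\epsilon^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $x_\rho$ be the argument of $F$ above. Since $x_\rho\ge a+\epsilon p$, we have $\nabla F(x_\rho)\le\lambda$. Together with \eqref{eq:dr} and \eqref{eq:neg}, this gives the first assertion and (i).

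For (ii), note that $F(x_{2\epsilon})\le G(x)+\epsilon\lambda\cdot p\le2C$. All Hessian entries have the same sign, so integrating over $\rho$ gives
\[
\bar v^T|\nabla^2G(x)|\,p\le\frac1\epsilon\,\bar v\cdot\big(\nabla F(x_\epsilon)-\nabla F(x_{2\epsilon})\big)\le\frac1\epsilon\Big(1+\frac{2C}\epsilon\Big)\le\frac{3C}{\epsilon^2}.
\]
Let $x^0,x^1\in(C+1)P$ be $x$ with coordinate $j$ set to $0$ and to $1$. By multilinearity,
\[
\bar v^T|\nabla^2G(x)|\one_{\{j\}}=\bar v\cdot\big(\nabla G(x^0)-\nabla G(x^1)\big)\le1+(C+1)/\epsilon\le3C/\epsilon .
\]
Now use $v\le mp+v'$ and $\|v'\|_1\le2m$.
\end{proof}

\begin{theorem}\label{thm:mono}
For monotone $f$, there is a $(1-1/e-\epsilon)$-approximation algorithm that makes $O(\sqrt n/\epsilon^4)$ calls.
\end{theorem}
\begin{proof}
Run the continuous greedy process on the monotone function $G$, with $T=m/\epsilon^4$ steps of length $1/T$. By Lemma~\ref{lem:G}(ii), a step from $x$ gains at least $\frac1T(\max_PG-G(x))-2m/(\epsilon T)^2$. So the final value is at least $(1-1/e)\max_PG-2\epsilon^2$. Apply \eqref{eq:scale} and rescale $\epsilon$.
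\end{proof}

\subsection{Extending Balanced Tests}
With so few calls, our points may be zero on most of the optimum, so we cannot vary that part of the optimum together with our own solution. We therefore add two variables to a test. The variable $s$ will scale that part of the optimum, and $\sigma$ will scale the small coordinates of our solution. Balance is examined only at $s=0$.

Let $k\ge2$, $\gamma=1/(k+1)$ and $q_b=b\gamma$. Put $\B_0=\partial_s-\partial_\sigma$.

\begin{definition}
An $(M,\tau)$-profile is a polynomial $H(\xi,s,\sigma)$ that is non-negative and DR on $[0,1]^{2k}\times[0,1]\times[0,M]$, has $\partial_sH\le1$ there, and satisfies $H(\one,1,M)\ge H(\one,0,M)-\tau$.
\end{definition}

Let $r_0,\dots,r_k,\zeta$ be independent. Each $r_b$ has a fixed $C^\infty$ density supported in $[\frac14,\frac34]$, and $\zeta$ is uniform in $[1-2\gamma,1-\gamma]$. With $r=(r_1,\dots,r_k)$, define
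\[
\tilde H(\xi,s,\sigma)=\E\,H\big((1-\gamma)\xi+\gamma\Delta r,\ \zeta s,\ \zeta\sigma+\gamma r_0\big),\qquad I_b(w,\sigma)=\B_b\tilde H(\Delta w,0,\sigma)
\]
for $0\le b\le k$.

\begin{lemma}\label{lem:comp}
For every $k$ there are $M\ge2$ and $\tau>0$ with the following property. For every $B$ there is a finite rational list $(b_j,w^j,\sigma_j,\beta_j)_j$ such that
\[
\chi\tilde H(e,1,0)\le\max_{w\le q,\ \sigma\le1}\tilde H(\Delta w,0,\sigma)+\sum_j\beta_jI_{b_j}(w^j,\sigma_j)+2\gamma
\]
for every $(M,\tau)$-profile $H$ whose values and first partial derivatives are at most $B$ in absolute value.
\end{lemma}
\begin{proof}
Let $\Gamma(H)=\max_{w\le q,\sigma\le1}\tilde H(\Delta w,0,\sigma)-\chi\tilde H(e,1,0)+\gamma$. In Steps 1--4 we assume that every $I_b$ has $C^2$ norm at most $\tau$, and we prove $\Gamma(H)\ge0$ by building a balanced function. We choose $M$ first and then $\tau\le1/M$. In Steps 1--3, the constants in $O(\cdot)$ depend only on $k$.

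\emph{Step 1: the effect of $s$ varies slowly.}
The function $R=H-H|_{s=0}$ is non-increasing in $\xi$ and $\sigma$, and concave in $s$. Hence $-\tau\le R\le1$. Let $\tilde R=\tilde H-\tilde H|_{s=0}$. Moving the derivative onto the density of $r_b$ shows that $(\partial_{u_b}+\partial_{u_b'})\tilde R=O(1)$, and both summands are non-positive. Also, the $\zeta$-derivative of $R(\cdot,\zeta s,\zeta\sigma+\gamma r_0)$ is $s\,\partial_sH+\sigma\,\partial_\sigma R$, and its mean over $\zeta$ is at least $-2/\gamma$. Since $\partial_sH\le1$, we obtain
\begin{equation}\label{eq:slow}
|\partial_{\xi_j}\tilde R|=O(1),\qquad|\partial_\sigma\tilde R|=O(1/\sigma).
\end{equation}

\emph{Step 2: monotonicity in $s$.}
Let $H_1=\tilde H+2\tau(s+\sigma)$, which has the same functions $I_b$. Put $\bar H=H_1|_{s=1}$ and $d=\bar H-H_1$. Then $d\ge\tau$ at $s=0$. Take a smooth convex $\pi\colon\mathbb R\to\mathbb R$ that is constant on $(-\infty,0]$ and is the identity on $[\tau,\infty)$. Set $H_2=\bar H-\pi(d)$. Then
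\[
\nabla^2H_2=(1-\pi')\nabla^2\bar H+\pi'\nabla^2H_1-\pi''\,\nabla d\,\nabla d^T,\qquad\partial_sH_2=\pi'\,\partial_sH_1 .
\]
Where $d\le0$, we have $\pi'=\pi''=0$. Where $d>0$, concavity in $s$ gives $\partial_sH_1>0$. The other derivatives of $d$ are non-positive by the DR property, so $\nabla d\le0$ there. Thus $H_2$ is DR and non-decreasing in $s$.

At $s=0$, the functions $H_2$ and $H_1$ have the same value and gradient. In particular, $H_2\ge0$. Moreover, $H_2\le H_1$ everywhere, and $H_2\ge\tilde H$ at $s=1$. The function $R_2=H_2-H_2|_{s=0}$ lies in $[0,3]$. It satisfies \eqref{eq:slow}, because its derivatives in $\xi$ and $\sigma$ are convex combinations of those of $\tilde R$ at $s$ and at $1$. Finally, for $\sigma\ge M/2$,
\begin{equation}\label{eq:slope}
\partial_\sigma H_2(\xi,s,\sigma)\ge\partial_\sigma H_2(\one,0,\sigma)-O(1/M)\ge\partial_sH_2(\one,0,\sigma)-\tau-O(1/M)\ge-O(1/M).
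\end{equation}

\emph{Step 3: extension to all $\sigma\ge0$.}
Fix a smooth non-increasing $\theta_0$ that equals $1$ on $[0,\frac12]$ and $0$ on $[\frac34,\infty)$. Let $\theta(\sigma)=\theta_0(\sigma/M)$ and
\[
H_3(\xi,s,\sigma)=\theta(\sigma)H_2(\xi,s,\sigma)-\int_0^\sigma\theta'(t)H_2(\xi,0,t)\,dt .
\]
This function is non-negative. It equals $H_2$ for $\sigma\le M/2$, and it depends only on $\xi$ for $\sigma\ge M$. Its second derivatives in $\xi$ are non-positive. So are all second derivatives that involve $s$, since $\partial_sH_3=\theta\,\partial_sH_2$ is a product of non-negative non-increasing functions. From $\partial_\sigma H_3=\theta\,\partial_\sigma H_2+\theta'R_2$, \eqref{eq:slow} and \eqref{eq:slope}, we get
\[
\partial_{\xi_j}\partial_\sigma H_3\le\theta'\partial_{\xi_j}R_2\le O(1/M),\qquad
\partial_\sigma^2H_3\le\theta'\partial_\sigma H_2+\theta'\partial_\sigma R_2+\theta''R_2\le O(1/M^2).
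\]
These entries can be positive only for $M/2\le\sigma\le M$.

To cancel them, put $t=s+\sigma$ and add
\[
U=A\,\big(1+1/M-\exp(-t/M)\big)\,\psi(\xi),
\]
with $\psi$ from \eqref{eq:psi}. The function $U$ is positive and DR, and $\B_bU=0$ for $0\le b\le k$. For $t\le2M$, its mixed derivatives in $t$ and $\xi$ are $-\Omega(A/M)$, and its second derivative in $t$ is $-\Omega(A/M^2)$. Fix a large enough $A=A(k)$. Then $H_3+U$ is DR, and for some $c=c(k,M)>0$:
\begin{itemize}
\item its values are at least $c$, and its second derivatives in $\xi$ are at most $-c$;
\item for $t\le2M$, all its second derivatives are at most $-c$.
\end{itemize}
For $t\le1$ we have $U=O(A/M)$. Fix $M$ so that this is at most $\gamma/4$.

\emph{Step 4: exact balance.}
At $(\Delta w,0,\sigma)$ we have $\B_0H_3=\theta I_0$, and $\B_bH_3=\theta I_b-\int_0^\sigma\theta'I_b$ for $b\ge1$. These functions have $C^2$ norm $O_{k,M}(\tau)$. For a large integer $\ell$, restrict $\sigma$ to $[0,\ell-1]$, let $\Pi(\xi,s,\sigma)=(\Delta w,\,t/\ell,\,t-t/\ell)$, and put
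\[
Z=(s-t/\ell)\,(\B_0H_3)\circ\Pi+\sum_{b\ge1}(u_b-u_b')\,(\B_bH_3)\circ\Pi,\qquad J=H_3+U-Z .
\]
Every $\B_b$ annihilates $w$ and $t$, so $\B_bZ=(\B_bH_3)\circ\Pi$. Hence $\B_bJ=0$ at the fixed points of $\Pi$.

For $t\ge2M$, the function $Z$ depends only on $\xi$. On $t\le2M$, as $\ell\to\infty$, it converges in $C^2$ to the same expression with $t/\ell$ replaced by $0$. So $\|Z\|_{C^2}=O_{k,M}(\tau)$ once $\ell$ is large; here $\ell$ may depend on $H$. Fix $\tau\le\min\{1/M,\gamma/8\}$ so that this norm is at most $\min\{c,\gamma/8\}$. Then $J$ is non-negative and DR.

Regard $(s,\sigma/(\ell-1))$ as one more pair $(u_0,u_0')$, with $q_0=1/\ell$. Then $w_0=t/\ell$, the diagonal is the set of fixed points of $\Pi$, and the balance operator of the new pair is $(1-1/\ell)\B_0$. So $J$ is balanced, and Lemma~\ref{lem:smooth} applies. We have $J(e,1,0)\ge\tilde H(e,1,0)-\gamma/8$. A diagonal point with $w_0\le q_0$ has $t\le1$ and $s\le1/\ell$, so there
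\[
J\le\tilde H(\Delta w,0,\sigma)+1/\ell+2\tau+\gamma/4+\gamma/8 .
\]
For large $\ell$ this gives $\Gamma(H)\ge0$.

\emph{Step 5: duality.}
The profiles bounded by $B$ form a convex set $\mathcal H$, on which $\Gamma$ is convex and at least $-B$. Derivatives of $I_b$ can be moved onto the densities, so the $I_b$ are bounded in $C^3$ uniformly over $\mathcal H$. By the Arzel\`a--Ascoli theorem, there are a finite rational grid and $\tau'>0$ such that $|I_b|\le\tau'$ on the grid implies $\|I_b\|_{C^2}\le\tau$.

Let $\Lambda(H)$ list the grid values of all the $I_b$. It is linear in $H$, and Steps 1--4 give $\Gamma(H)+(B/\tau')\|\Lambda(H)\|_\infty\ge0$ on $\mathcal H$. The minimax theorem \cite{F53} yields a single $\beta$ with $\|\beta\|_1\le B/\tau'$ such that $\Gamma(H)+\beta\cdot\Lambda(H)\ge0$ on $\mathcal H$. As $\Lambda$ is bounded, we can round $\beta$ to a rational vector at a cost of $\gamma$.
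\end{proof}

\subsection{Tools for the Pool}
The first tool is a form of online gradient ascent \cite{Z03} that needs no bound on its inputs. In exchange, a few steps are discarded.

\begin{lemma}\label{lem:online}
Let $0<\kappa\le\frac12$ and $T\ge\kappa^{-4}$. There is a rule that chooses $y_t\in[0,1]$ from $h_1,\dots,h_{t-1}$ with the following property. Every real sequence $h_1,\dots,h_T$ has a set of at most $\kappa T$ \emph{exceptional} steps such that, for all $o\in[0,1]$,
\[
\sum_{t\text{ not exceptional}}h_t(o-y_t)\le2\kappa\sum_t|h_t| .
\]
\end{lemma}
\begin{proof}
Let $S_t=\sum_{s\le t}|h_s|$ and $y_1=0$. If $h_t=0$ or $|h_t|>\kappa^2S_t$, skip the step and keep $y_{t+1}=y_t$. Otherwise let $y_{t+1}$ be the projection of $y_t+h_t/(\kappa S_t)$ onto $[0,1]$. In that case
\[
h_t(o-y_t)\le\tfrac12\kappa S_t\big[(o-y_t)^2-(o-y_{t+1})^2\big]+\tfrac12\kappa|h_t| .
\]
As $S_t$ is non-decreasing, these terms sum to at most $\kappa S_T$. The skipped steps with $S_t\le\kappa S_T$ contribute at most $\kappa S_T$. Call the other skipped steps with $h_t\ne0$ exceptional. Each has $S_{t-1}<(1-\kappa^2)S_t$, so there are at most $1+\kappa^{-2}\ln(1/\kappa)\le\kappa^{-3}$ of them.
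\end{proof}

The second tool enforces the last condition in the definition of a profile. It finds the elements whose addition could substantially lower the value of a given point.

\begin{lemma}\label{lem:flag}
Let $B\ge1$, $\tau>0$ and $0<\eta\le\frac12$.
\begin{itemize}
\item[(i)] Suppose that $G(\bar x)\le B$ and that $\bar x_i\le\eta$ outside a set $D$. In polynomial time and without calls, we can find $\nu\ge0$ with $\|\nu\|_1\le4B$ such that $G(\bar x+o)\ge G(\bar x)-\nu\cdot o$ whenever $0\le o\le(1-\eta)\one$ vanishes on $D$.
\item[(ii)] Given $\nu\ge0$ with $\|\nu\|_1\le B$, at most $2B/\tau+1$ calls produce a set $N$ with $\one_N\in(2B/\tau)^2P$ such that $\nu\cdot v\le\tau$ for every $v\in P$ that vanishes on $N$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The function $h(S)=G(\bar x+(1-\eta)\one_S)-G(\bar x)$ on $X\setminus D$ is submodular, with $h(\emptyset)=0$ and $-B\le h\le n$. At any point $x$ of the cube, Edmonds' greedy algorithm \cite{E70} gives a vector $d$ with $d(S)\le h(S)$ for all $S$, such that $d\cdot x$ is the Lov\'asz extension of $h$ at $x$. Thus $d\cdot x\ge-B$. Run online gradient descent on the cube with these vectors. By its regret bound \cite{Z03}, after polynomially many steps their average $\bar d$ satisfies $\bar d\cdot x\ge-2B$ on the whole cube. That is, $\|\bar d^-\|_1\le2B$. Take $\nu=\bar d^-/(1-\eta)$ and use multilinearity.

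(ii) Start with $N=\emptyset$, and maximize $\sum_{i\notin N}\nu_iv_i$ over $P$. Stop if the maximum is at most $\tau$. Otherwise, add to $N$ every $i$ with $v_i\ge\tau/(2B)$, and repeat. Each repetition increases $\nu(N)$ by at least $\tau/2$ and adds a set whose indicator lies in $(2B/\tau)P$.
\end{proof}

\subsection{The Algorithm}
Let $\eta=\epsilon^2$. The algorithm has $1/\eta$ stages. A stage starts with a pool $D\subseteq X$ and a constant $C\ge1$ such that $\one_D\in CP$. In particular, $\lambda(D)\le C$. Choose $k$ with $\gamma=1/(k+1)\le\eta/C$. Take $M$, $\tau$ and the list from Lemma~\ref{lem:comp}, for $B=2C(C+M+1)/\epsilon$.

\paragraph{The direction}
A \emph{state} consists of $y\in[0,1]^D$ and a point $z\in P$ that vanishes on $D$ and satisfies $Mz\le\eta\one$. Assign $i\in D$ to the class $b(i)=1+\lfloor(k-1)y_i\rfloor$, so that
\begin{equation}\label{eq:class}
0<q_{b(i)}-(1-2\gamma)y_i\le\gamma .
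\end{equation}
Let $\langle w,\sigma\rangle$ be the point with coordinates $w_{b(i)}$ on $D$ and $\sigma z_i$ outside $D$. For the $j$th entry of the list, put $\sigma_j'=\zeta\sigma_j+\gamma r_0$ and $\omega_j=\langle(1-\gamma)w^j+\gamma r,\ \sigma_j'\rangle$. Define
\[
g_i=\begin{cases}(1-\gamma)(1-2\gamma)\sum_{j:\,b_j=b(i)}\beta_j\,\E\,\partial_iG(\omega_j)&i\in D,\\[3pt]
\sum_{j:\,b_j=0}\beta_j\,\E[\zeta\,\partial_iG(\omega_j)]&i\notin D.\end{cases}
\]
Outside the pool, $g$ is the gradient with respect to $z$ of
\[
\Phi_y(z)=\sum_{j:\,b_j=0}\beta_j\,\E\big[\zeta\,G(\omega_j)/\sigma_j'\big].
\]
Split $\nabla G$ into its positive and negative parts. By Lemma~\ref{lem:G}, this writes $g=\bar g+\hat g$ with
\begin{equation}\label{eq:split}
|\bar g|\le K\lambda,\qquad\|\hat g\|_1\le K,
\end{equation}
for a constant $K\ge2C/\eta$ that does not depend on the state. Set
\[
\delta=\frac{\eta}{3(M+K)},\qquad\kappa=\frac\eta{7KC},\qquad T=\lceil\kappa^{-4}\rceil .
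\]

\paragraph{The potential}
Fix a concave $C^2$ function $\phi\colon[0,1]\to[0,3\delta]$ with $\phi(t)=t$ for $t\le\delta$ and $\phi'\ge\delta$ everywhere. To $x\in P$ we associate $z_i=\phi(x_i)\le x_i$ for $i\notin D$. The local search maximizes
\[
\Psi_y(x)=\Phi_y(z)-\frac C\eta\sum_{i\in D}\lambda_i\big((y_i-x_i)^+\big)^2 .
\]
The penalty makes $x$ reserve room for $y$. For $i\in D$, write $\mu_i=\partial_i\Psi_y(x)=\frac{2C}\eta\lambda_i(y_i-x_i)^+$, and note that $0\le\mu_i\le K\lambda_i$.

\begin{algorithm}[H]\label{alg}
\KwIn{A packing polytope $P$, a submodular function $f$, and $\epsilon$}
Compute $G$ and $\lambda$ as in Section~\ref{sec:pre}. Set $D\leftarrow\emptyset$ and $C\leftarrow1$\;
\For{each of $1/\eta$ stages}{
Start a fresh copy of the rule of Lemma~\ref{lem:online} for each $y_i$, $i\in D$\;
\For{$t=1,\dots,T$}{
1. Find $x\in P$ with $\nabla\Psi_y(x)\cdot(v-x)\le\delta\eta$ for all $v\in P$. Compute $z$, $g$ and $\mu$\;
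2. Record the points $\langle w,\sigma\rangle\wedge x$ for all $w\in[0,1]^k$ and $\sigma\in[0,1]$ whose entries are multiples of $\gamma$\;
3. Apply Lemma~\ref{lem:flag}(i) to $\bar x=\langle\one,M\rangle$, and then Lemma~\ref{lem:flag}(ii) with threshold $\tau$, obtaining $N$. \emph{Flag} each $i\notin D$ with $i\in N$ or $x_i>\delta$\;
4. For each $i\in D$, give $g_i-\mu_i$ to its rule and update $y_i$\;
}
\emph{Promote} to $D$ every element flagged in more than $\kappa T$ iterations, and update $C$\;
}
Return $a+\rho p+(1-4\epsilon)\hat x$, where $\hat x$ is the recorded point with the largest $G$\;
\caption{Combined greedy and local search with few calls}
\end{algorithm}

The indicator of each flagged set lies in $C'P$, where $C'=(8B/\tau)^2+1/\delta$. So $C+C'/\kappa$ is a valid value of $C$ for the next stage. By induction, all constants depend only on $\epsilon$.

\begin{lemma}\label{lem:local}
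Step 1 can be carried out with $O_\epsilon(\sqrt n)$ calls. Moreover, fix a stage, and let $o\in P$ vanish on the elements promoted at its end. Let $o^t$ be $o$ with the elements flagged in iteration $t$ set to zero. Then
\begin{equation}\label{eq:star}
\frac1T\sum_{t=1}^T\Big[\sum_{i\notin D}g_i(o^t_i-z_i)+\sum_{i\in D}\mu_i(o_i-x_i)\Big]\le4\eta,
\end{equation}
where $x,z,g,\mu$ are those of iteration $t$.
\end{lemma}
\begin{proof}
We use the Frank--Wolfe local search \cite{CVZ14,LJ16}. Since $\gamma/4\le\sigma_j'\le M$ and $\omega_j\in(C+M)P$, we have $|\Psi_y|=O_\epsilon(1)$ on $P$. For $x,v\in P$, the vector $d=|v-x|$ lies in $2P$ and is at most $\one$. Along the segment from $x$ to $v$, the derivative of $\Psi_y$ therefore changes at rate at most
\[
d^T|\nabla^2\Phi_y|\,d+\max|\phi''|\;d\cdot|\nabla\Phi_y|+K\lambda\cdot d .
\]
By Lemma~\ref{lem:G}, this is at most some $L=O_\epsilon(\sqrt n)$, and we take $L\ge1$. Start at $x=0$, and let $v$ maximize $\nabla\Psi_y(x)\cdot v$ over $P$. As long as $\nabla\Psi_y(x)\cdot(v-x)>\delta\eta$, move to $x+\frac{\delta\eta}L(v-x)$ and repeat. Each move gains at least $(\delta\eta)^2/(2L)$, so there are $O_\epsilon(\sqrt n)$ moves.

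We prove \eqref{eq:star} for each iteration separately. Outside the pool, $\partial_i\Psi_y=g_i\phi'(x_i)$ and $x_i\phi'(x_i)\le z_i\le x_i\phi'(x_i)/\delta$. Apply the stopping condition to the point obtained from $x$ by zeroing every $i\notin D$ with $g_i<0$. This gives $\sum_{i\notin D}g_i^-z_i\le\eta$.

Now let $i\notin D$. If $x_i\le\delta$, then $g_i(o_i^t-z_i)=\partial_i\Psi_y\,(o_i^t-x_i)$. If $x_i>\delta$, then $o_i^t=0$ and $-g_iz_i\le-x_i\partial_i\Psi_y+g_i^-z_i$. So the bracket in \eqref{eq:star} is at most $\nabla\Psi_y(x)\cdot(o^t-x)+\eta\le2\eta$.
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $\epsilon>0$, there is a polynomial time algorithm that makes $O_\epsilon(\sqrt n)$ calls and returns a point of $P$ with expected value at least $(\chi-\epsilon)\OPT$.
\end{theorem}
\begin{proof}
Algorithm 1 has $O_\epsilon(1)$ iterations, so the number of calls follows from Lemmas~\ref{lem:cover}, \ref{lem:width}, \ref{lem:flag} and~\ref{lem:local}. Let $\ALG=G(\hat x)$, and let $o^*$ maximize $G$ over $P$.

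Fix a stage. Let $o$ be $(1-\eta)o^*$ with the elements promoted at the end of this stage set to zero. In iteration $t$, define $o^t$ as in Lemma~\ref{lem:local}. Obtain $o'$ from $o^t$ by setting $o'_i=y_i$ for every $i\in D$ for which step $t$ is exceptional.

\emph{The profile of an iteration.}
For $i\in D$, put $\alpha_i=q_{b(i)}+(1-2\gamma)(o_i'-y_i)$. By \eqref{eq:class}, this is $(1-2\gamma)o_i'$ plus a number in $[0,\gamma]$, so $\alpha_i\in[0,1]$. Let $H(\xi,s,\sigma)$ be the value of $G$ at the point with coordinates
\[
\alpha_iu_{b(i)}+(1-\alpha_i)u'_{b(i)}\quad(i\in D),\qquad\qquad s\,o_i'+\sigma z_i\quad(i\notin D).
\]
This point lies in the cube and in $(C+M+1)P$. So $H$ is a non-negative DR polynomial. By Lemma~\ref{lem:G}, $\partial_sH\le1$, and $H$ and its first derivatives are bounded by $B$. Outside $D$, the point $o'$ vanishes on $N$ and is dominated by $o\in P$. Step 3 therefore ensures that $H(\one,1,M)\ge H(\one,0,M)-\tau$. Thus $H$ is a profile.

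The argument $(\Delta w,0,\sigma)$ corresponds to the point $\langle w,\sigma\rangle$, and there
\[
\B_bH=(1-2\gamma)\sum_{i\in D:\,b(i)=b}(o_i'-y_i)\,\partial_iG\quad(b\ge1),\qquad\B_0H=\sum_{i\notin D}(o_i'-z_i)\,\partial_iG .
\]
By the definition of $g$, Lemma~\ref{lem:comp} now reads
\begin{equation}\label{eq:one}
\chi\tilde H(e,1,0)\le\max_{w\le q,\,\sigma\le1}\tilde H(\Delta w,0,\sigma)+\sum_{i\in D}g_i(o_i'-y_i)+\sum_{i\notin D}g_i(o_i^t-z_i)+2\eta .
\end{equation}

\emph{The recorded points.}
The maximum in \eqref{eq:one} is an average of values $G(\langle w,\sigma\rangle)$ with $w\le q+\gamma\one$ and $\sigma\le1$. Recall that $\nabla G\le\lambda$. Rounding $w$ and $\sigma$ down to multiples of $\gamma$ thus loses at most $\gamma(C+1)\le2\eta$. Taking the minimum with $x$ then loses at most
\[
\sum_{i\in D}\lambda_i(y_i+2\gamma-x_i)^+\le2\eta+\sum_{i\in D}\lambda_i\Big(\frac\eta C+\frac C\eta\big((y_i-x_i)^+\big)^2\Big)\le3\eta+\sum_{i\in D}\mu_i(y_i-x_i).
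\]
So the maximum is at most $\ALG+5\eta+\sum_{i\in D}\mu_i(y_i-x_i)$. Averaging \eqref{eq:one} over the stage and using \eqref{eq:star}, we get
\[
\frac\chi T\sum_t\tilde H(e,1,0)\le\ALG+11\eta+\frac1T\sum_t\sum_{i\in D}\big[g_i(o_i'-y_i)-\mu_i(o_i-y_i)\big].
\]

\emph{The pool.}
If step $t$ is not exceptional for $i$, the last bracket equals $(g_i-\mu_i)(o_i-y_i)$. Otherwise it is at most $K\lambda_i$. By \eqref{eq:split}, $\sum_{i\in D}|g_i-\mu_i|\le3KC$ in every iteration. Lemma~\ref{lem:online} therefore bounds the last term by $6\kappa KC+\kappa KC=\eta$.

\emph{The optimum.}
Choose a uniformly random stage, a uniformly random iteration in it, and the variables $r_b,\zeta$. The mean of $\tilde H(e,1,0)$ is the expectation of $G$ at a perturbation of $o^*$. Its parameter is at most $6\eta$, made up as follows:
\begin{itemize}
\item $\eta$ for the scaling of $o^*$;
\item $\eta$ for promotion, since each element is promoted in at most one stage;
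\item $\kappa\le\eta$ for flagged or exceptional iterations;
\item $3\gamma\le3\eta$ for the passage from $o'$ to $\alpha$ and for the averaging in $\tilde H$.
\end{itemize}
Lemma~\ref{lem:pert} gives $\chi(1-12\eta)G(o^*)\le\ALG+12\eta$. Since $G(o^*)\le1$, \eqref{eq:scale} yields $\ALG\ge(\chi-100\epsilon)\OPT$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\subsection{A Matching Lower Bound}
The next theorem allows unlimited computation and full knowledge of $f$.

\begin{theorem}\label{thm:lb}
For every $n$, there are a partition matroid rank function $f$ and a distribution over packing polytopes and their oracles with the following property. With probability $1-O(1/n)$, the output of any randomized algorithm that makes $T$ calls is infeasible or has value $O\big((T+\log n)/\sqrt n\big)\OPT$. Hence every constant factor requires $\Omega(\sqrt n)$ calls.
\end{theorem}
\begin{proof}
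We may assume that $n$ is large, that $T\le\sqrt n$, and that the algorithm's random bits are fixed. Let $k=\lfloor\sqrt{n/2}\rfloor$ and $L=\lceil4\ln n\rceil$. Take disjoint blocks $A_1,\dots,A_k$ of size $2k$, and let $f(S)$ be the number of blocks that meet $S$.

Make each block \emph{active} independently with probability $\frac12$. Let $O$ contain one uniformly random element from each active block. A \emph{decoy} is a set that has at most $L$ elements, or has at most $L$ elements outside some active block. Let $P$ be the convex hull of the indicators of the decoys and of the subsets of $O$. Then $\OPT\ge|O|\ge k/4$, except with probability $\exp(-\Omega(k))$.

We may assume that calls have $c\ge0$, by dropping elements of negative weight from the answer. For each $j$, fix a heaviest set $S_j$ with $|S_j\setminus A_j|\le L$. The oracle scans the blocks in decreasing order of $c(S_j)$, with ties broken by index, until it meets an active one. It returns the corresponding $S_j$ unless $O$ is strictly heavier. (If no block is active, it returns $L$ heaviest elements.)

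Fix the active blocks and $c$. We show that $O$ is heavier with probability at most $\exp(-L/2)$. Let $Q$ consist of $L$ heaviest elements. If one of them has weight $0$, then $c(O)\le c(Q)$. Otherwise, scale $c$ so that the lightest of them has weight $1$. Let $Y=\sum_{i\in O}\min\{c_i,1\}$, and let $W$ be the maximum of $c(A_j\setminus Q)$ over the active blocks. Then $c(O)\le Y+c(Q)-L$, while some decoy has weight $c(Q)+W$. The variable $Y$ is a sum of independent terms in $[0,1]$, and $\E Y\le(L+kW)/(2k)\le L/4+W/2$. Thus
\[
\Pr[Y>L+W]\le\exp(2\,\E Y-L-W)\le \exp(-L/2).
\]
So, except with probability $T\exp(-L/2)$, the run is the same as if the oracle ignored $O$.

Consider the latter run, and condition on the status of all scanned blocks. This determines the output $x$. At most $T$ scanned blocks are active, and the unscanned blocks are still active independently with probability $\frac12$. We have $F(x)\le\sum_j\min\{1,x(A_j)\}$. If $F(x)\ge T+4L$, then the inactive blocks contribute at least $2L$ to this sum in expectation. By the Chernoff bound, they contribute more than $L$ except with probability $\exp(-L/4)$. But every point of $P$ has mass at most $L$ on the inactive blocks, so in that case $x\notin P$.
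\end{proof}

\section{Parallel Calls}\label{sec:par}
In this section we count rounds. Value queries and computation between rounds may be sequential, but remain polynomial.

\subsection{Online Linear Optimization in Few Rounds}
The first lemma uses Gaussian smoothing and acceleration with a ball oracle, as developed in \cite{BJLLS19,CJJ20}. Chakrabarty et al.~\cite{CGJS23} obtained the exponent $1/3$ for minimizing $\ell_\infty$-Lipschitz convex functions. We include a proof because we need to recover a feasible primal point. Let $\Sigma=\{x\ge0:\|x\|_1\le1\}$.

\begin{lemma}\label{lem:tube}
Let $Q\subseteq\Sigma$ be a packing polytope, and let $0<\eta\le1$. Let $\Gamma$ be concave and $1$-Lipschitz in $\ell_1$ on $\Sigma$, and suppose that $\Gamma$ plus any linear function can be maximized efficiently over $\Sigma$. Then $O((n\log n/\eta^4)^{1/3})$ rounds of $\mathrm{poly}(n/\eta)$ calls to $Q$ find, with high probability, a point $v\in Q$ with $\Gamma(v)\ge\max_Q\Gamma-3\eta$.
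\end{lemma}
\begin{proof}
Let $\Gamma^*=\max_Q\Gamma$. Let $Z$ be a standard Gaussian vector, and let $\varsigma=\eta/\sqrt{8\ln2n}$, so that $2\varsigma\E\|Z\|_\infty\le\eta$. The function
\[
h(u)=\E\max_{v\in Q,\ x\in\Sigma}\big[\Gamma(x)+(u+\varsigma Z)\cdot(v-x)\big]
\]
is smooth and convex, with $h\ge\Gamma^*$ and $h(0)\le\Gamma^*+2$. If $v(u)$ and $x(u)$ are the expected maximizers, then $\nabla h(u)=v(u)-x(u)$ and
\begin{equation}\label{eq:dual}
\Gamma(x(u))+u\cdot\nabla h(u)\ge\Gamma^*-\eta .
\end{equation}

Put $\varrho=4/(\varsigma R)$, $\alpha=\eta/\varrho^2$ and $u_0=z_0=0$. For $t=1,\dots,R$, let $u_t$ minimize $h$ over the points within Euclidean distance $\varsigma$ of the segment $[u_{t-1},z_{t-1}]$, and let $g_t=\nabla h(u_t)$. Call $t$ \emph{good} if $\|g_t\|_2\le\varrho$. Set $z_t=z_{t-1}-\alpha g_t$ for good $t$, and $z_t=z_{t-1}$ otherwise.

By optimality, $g_t\cdot(u-u_t)\ge\varsigma\|g_t\|_2$ for both endpoints $u$ of the segment. The endpoint $u_{t-1}$ gives $h(u_{t-1})-h(u_t)\ge\varsigma\|g_t\|_2$, so at least $R/2$ steps are good. Let $A$ be $\alpha$ times their number. The endpoint $z_{t-1}$ gives
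\[
\sum_{t\text{ good}}\alpha g_t\cdot u_t\le\sum_{t\text{ good}}\alpha g_t\cdot z_{t-1}\le\tfrac12\big(A\eta-\|z_R\|_2^2\big).
\]
Let $v$ and $x$ be the averages of $v(u_t)$ and $x(u_t)$ over the good steps. By \eqref{eq:dual}, $\Gamma(x)\ge\Gamma^*-\frac32\eta+\|z_R\|_2^2/(2A)$. Also,
\[
\|v-x\|_1\le\sqrt n\,\|z_R\|_2/A\le(n+\|z_R\|_2^2)/(2A).
\]
Hence $\Gamma(v)\ge\Gamma^*-\frac32\eta-n/(2A)$. Since $A\ge\eta\varsigma^2R^3/32$, the stated number of rounds gives $\Gamma(v)\ge\Gamma^*-2\eta$.

It remains to implement a step in one round. The segment has polynomial length. Place points along it at spacing $\varsigma$, and submit polynomially many Gaussian perturbations of each. Every relevant $u$ is within $2\varsigma$ of one of these points, so the ratio of the two Gaussian densities has second moment at most $\exp(4)$. Importance sampling with normalized weights thus estimates $v(u)\in Q$ and $x(u)$ to any inverse polynomial accuracy. The gradient of $h$ is $O(1/\varsigma)$-Lipschitz. So projected gradient descent, using a fresh part of the sample for each estimate, satisfies the optimality condition up to any inverse polynomial error. These errors cost at most another $\eta$.
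\end{proof}

\begin{lemma}\label{lem:player}
Let $\lambda\ge0$, $W\ge\max_{v\in P}\lambda\cdot v$ and $T\ge\ln n$. Using $n^{1/3}T^{O(1)}$ rounds, a player can choose $x^1,\dots,x^T\in P$, each $x^t$ before seeing a vector $c^t$ with $|c^t|\le\lambda$, so that with high probability
\[
\frac1T\sum_tc^t\cdot(o-x^t)\le O\big(W\sqrt{\log n/T}\big)\qquad\text{for all }o\in P .
\]
\end{lemma}
\begin{proof}
Multiply coordinate $i$ by $\lambda_i/W$. This maps $P$ to a polytope $Q\subseteq\Sigma$. In these coordinates, the rewards divided by $W$ have coefficients in $[-1,1]$. On $\Sigma$, the function $\sum_i(x_i+\frac1n)\ln(x_i+\frac1n)$ is $\frac12$-strongly convex in $\ell_1$, and its range and gradient entries are $O(\log n)$. Follow-the-regularized-leader, with this function times $\sqrt{T/\ln n}$, has regret $O(\sqrt{T\log n})$ \cite[Theorem 2.11]{S12}. Each of its objectives is $O(T)$-Lipschitz. We maximize it to within $1/T$ by Lemma~\ref{lem:tube}. By strong concavity, the resulting point is within $\ell_1$ distance $2/\sqrt T$ of the exact maximizer.
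\end{proof}

\subsection{The Algorithm}

\begin{theorem}\label{thm:par}
For every fixed $\epsilon>0$, there is a polynomial time $(\chi-\epsilon)$-approximation algorithm that uses $\tilde O_\epsilon(n^{1/3})$ rounds.
\end{theorem}
\begin{proof}
We replace the two parts of Algorithm 1 that take $\sqrt n$ calls.

\emph{The preconditioner.}
We take $p=0$ and build $a$ in phases, starting from $a=0$. Let $W(a)=\max_{v\in P}\nabla F(a)^+\cdot v$, so that $W(0)\le n\OPT$. A phase with budget $\beta$ runs the player of Lemma~\ref{lem:player} with $\lambda=\nabla F(a)^+$. In step $t$, we add $\frac\beta Tx^t$ to $a$ and then reveal $c^t=\nabla F(a)^+$.

Suppose that, starting from $0$, we added only the restrictions of these increments to the supports of the $c^t$. By \eqref{eq:dr}, we would reach a feasible point of value at least $\frac\beta T\sum_tc^t\cdot x^t$. So this quantity is at most $\OPT$. The vectors $c^t$ are non-increasing. Hence, with $T=O(\log n/\theta^2)$, the phase ends with
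\[
W(a_{\rm new})\le\OPT/\beta+\theta\,W(a_{\rm old}).
\]
Let $\ell=\lceil\log_2n\rceil$. Run $\ell$ phases with $\beta=\epsilon/(2\ell)$ and $\theta=\frac12$, which gives $W(a)\le5\ell\OPT/\epsilon$. One more phase, with $\beta=\epsilon/2$ and $\theta=1/(5\ell)$, gives $a\in\epsilon P$ and $W(a)\le3\OPT/\epsilon$. Define $G$ as before. Then \eqref{eq:scale} and Lemma~\ref{lem:G} hold, apart from part (ii), which Algorithm 1 needs only for Step 1.

\emph{The local search.}
In each stage we use $T=O_\epsilon(\log n)$ iterations, with $T\ge\kappa^{-4}$. In Step 1, the point $x$ is now chosen by the player. We then reveal the vector $c$ with $c_i=\mu_i$ on $D$ and $c_i=\bar g_iz_i/x_i$ outside $D$, where $0/0=1$. Since $|c|\le K\lambda$, we can choose $T$ so that the average regret is at most $\eta$.

In Step 3 we also apply Lemma~\ref{lem:flag}(ii) to $|\hat g|$ with threshold $\eta$, and flag the resulting elements outside $D$. This adds $(2K/\eta)^2$ to $C'$. The update of $C$ does not involve $T$, so the other constants still depend only on $\epsilon$.

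The bracket in \eqref{eq:star} now equals
\[
c\cdot(o-x)+c\cdot(o^t-o)+\sum_{i\notin D}\hat g_io_i^t-\sum_{i\notin D}\hat g_iz_i .
\]
The averages of these four terms are at most $\eta$, $\kappa K$, $\eta$ and $3\delta K$, respectively. For the second term, we use that an element in the support of $o$ is flagged at most $\kappa T$ times. So \eqref{eq:star} holds. The analysis of the factor in Theorem~\ref{thm:main} uses nothing else about the choice of $x\in P$.
\end{proof}

\subsection{A Matching Lower Bound}
We combine layers that are revealed one at a time, as in \cite{KUW88,N94}, with sets hidden inside a rank function, as in \cite{SF11}.

\begin{theorem}\label{thm:parlb}
A randomized algorithm with polynomially many calls and value queries needs $\Omega(n^{1/3}/\sqrt{\log n})$ rounds to achieve any constant factor, even when $f$ is a matroid rank function.
\end{theorem}
\begin{proof}
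Suppose that the algorithm uses $1\le R\le n^{1/3}/8$ rounds, and fix its random bits. Let $L=(R+1)\lceil A(R+1)\ln n\rceil$ for a large constant $A$. For $1\le j\le R+1$, let $d_j=2-j/(R+1)$. Form disjoint sets $V_1,\dots,V_{R+1}$ by putting each element independently into $V_j$ with probability $d_jn^{-1/3}$. These probabilities sum to at most $\frac12$.

A set $S$ has \emph{type $j$} if $|S\setminus V_j|\le d_jL$. Let $P$ be the convex hull of the indicators of the sets of all types. The oracle prefers the smallest optimal type $j$, and breaks further ties using only $V_j$ and the weights. With $K=\lfloor n^{2/3}\rfloor$, define
\[
f_r(S)=\min\Big\{K,\ \big|S\setminus(V_1\cup\dots\cup V_r)\big|+\sum_{j\le r}\min\big\{|S\cap V_j|,\lceil8n^{1/3}\rceil\big\}\Big\}.
\]
Let $f=f_R$, the rank function of a truncated partition matroid. With high probability, $\OPT\ge f(V_{R+1})\ge K/2$.

We claim that, with high probability, everything seen before round $r+1$ is determined by $V_1,\dots,V_r$. Consider the ideal run in which round $r$ is answered using only types $j\le r$, and the value queries after it are answered by $f_r$. It suffices to show that each answer in this run is correct with high probability, and then take a union bound.

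Let $c\ge0$ be a call in round $r$, and condition on $V_1,\dots,V_{r-1}$. Each remaining element joins $V_j$, for $j\ge r$, with probability $d_j\pi$, where $\pi\le2n^{-1/3}$. The heaviest set of type $j$ has weight
\[
\min_{\theta\in\{0,c_1,\dots,c_n\}}\Big[\sum_i(c_i-\theta)^++\theta d_jL+\sum_{i\in V_j}\min\{c_i,\theta\}\Big].
\]
Fix $\theta>0$. For $j\ge r$, the variable $Y_j=d_jL+\sum_{i\in V_j}\min\{c_i/\theta,1\}$ has mean $d_jZ$ and variance at most $2Z$, for some $Z\ge L$ that does not depend on $j$. By Bernstein's inequality, it is within $Z/(2R+2)$ of its mean except with probability $n^{-\Omega(A)}$. So $Y_r\ge Y_j$ for all $j>r$ and all these $\theta$, and no type above $r$ is returned.

Let $S$ be a value query after round $r\ge0$, and condition on $V_1,\dots,V_r$. Choose $K$ elements of $S$ outside these sets, or all of them if there are fewer. By the Chernoff bound, with high probability at most $8n^{1/3}$ of them lie in each later $V_j$. Then $f(S)=f_r(S)$. This proves the claim.

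The output $x$ of the ideal run is determined by $V_1,\dots,V_R$. Let $Z$ be its mass outside these sets. By Markov's inequality, $x(V_{R+1})\le Z/2$ with probability $1-o(1)$. Every point of $P$ has mass at most $2L$ outside $V_1\cup\dots\cup V_{R+1}$, so feasibility then forces $Z\le4L$. Therefore
\[
F(x)\le4L+R\lceil8n^{1/3}\rceil=O\Big(\frac{R^2\log n}{n^{2/3}}+\frac R{n^{1/3}}\Big)\OPT .\qedhere
\]
\end{proof}

\section{Estimating the Multilinear Extension}\label{sec:sample}
Since $P$ contains the unit vectors, $0\le f(S)\le n\OPT$ for every $S$. The algorithms use only values and first derivatives of $F$, and averages of these over a constant number of parameters. For any constant $c$, polynomially many value queries estimate all of them to within $n^{-c}\OPT$, with high probability.

Three adjustments are needed. We define $\lambda$ as the positive part of an upper estimate of the gradient, so that $\nabla G\le\lambda$ still holds. We truncate any estimated vector that must be bounded by a multiple of $\lambda$. Finally, we apply the regret bounds in Lemmas~\ref{lem:online}, \ref{lem:flag} and~\ref{lem:player} to the estimated vectors, which is valid because these bounds hold for arbitrary input sequences.

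No proof compares the actual run with an exact run. So each inequality above only acquires an additive error of $n^{O(1)-c}\OPT$, which is negligible for large $c$. Feasibility is never affected, because the output is dominated by a convex combination of oracle answers. Hence Theorems~\ref{thm:mono}, \ref{thm:main} and~\ref{thm:par} hold in the value oracle model, with the stated numbers of calls and rounds.

\end{document}
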